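# Learning Sparse Networks of Positive Distributions Needs Faithfulness Only on Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimal I-map guarantees some conditional dependencies. Algorithms for learning a network assume others, under the name of faithfulness. We determine on which cycles of the network this assumption is needed. Let a positive distribution on $n$ variables have a minimal I-map $G$ with at most $d$ parents per node, and let it be faithful on the cycles of length three and four in $G$. Then a minimal I-map with as many arcs as $G$, and at most $d$ parents per node, can be found from an independence oracle in time $n^{d+O(1)}$. Unless P = NP, for $d\ge6$ positivity cannot be dropped and none of the four types of short cycle can be left out. We also give a polynomial-time algorithm that works from samples and needs no faithfulness. It applies to networks without short cycles that have bounded degree, logarithmic depth and table entries bounded away from zero.

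**Keywords:** probabilistic network, minimal I-map, conditional dependence, faithfulness, structure learning.

## 1 Introduction

A probabilistic network describes a distribution by a directed acyclic graph (DAG) with a table at every node. The distribution may have more independencies than the graph shows. Bouckaert [4] asked where these hidden independencies can occur. He proved that certain dependencies hold in every positive distribution that has the graph as a minimal I-map.

Hidden independencies matter most when the graph is unknown. If there are none, the distribution is called *faithful*, and a network of bounded degree can be found with polynomially many independence tests [17]. It is enough to assume faithfulness for every arc, and for every two consecutive arcs whose outer ends are not adjacent [15]. Without such assumptions, finding a smallest network is NP-hard even with an independence oracle [5, 6]. Hardness persists under the promise that a network with few parameters exists [2].

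Several intermediate assumptions have been studied. Zhang and Spirtes [20] show that an assumption on triangles makes the other violations of faithfulness detectable, but this does not supply a sparse network when they occur. The methods of [13, 16] work under weaker assumptions than faithfulness and use an exponential search. Parity-like interactions of three variables are admitted in [11]; see also [10]. Polytrees can be recovered in polynomial time under composition and a form of weak transitivity [8].

We show that, for positive distributions, the guaranteed dependencies can replace faithfulness everywhere except on cycles of length three and four. Elsewhere, paths may cancel, dependence may fail to be transitive, and a variable may be a noisy parity of its parents. The list of cycles is exact: leaving out any one type makes the problem NP-hard. In a network without short cycles, and such networks have unbounded treewidth, positivity is the only condition on the tables.

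Section 2 collects the dependencies that we use. Section 3 presents the algorithm and what it identifies. Section 4 treats learning from samples, and Section 5 shows that the assumptions are needed. The longer proofs are in the appendix.

## 2 Dependencies in a minimal I-map

Let $P$ be a distribution over a set $U$ of $n$ finite-valued variables. It is positive unless stated otherwise. Sections 2 and 3 also cover strictly positive densities with respect to a product measure, if sums are read as integrals and identities as holding almost everywhere.

As in [4], $I(X,Z,Y)$ says that $X$ and $Y$ are independent given $Z$, and $D(X,Z,Y)$ is its negation. Positive distributions satisfy symmetry, decomposition, weak union, contraction and intersection [14]. We call $P$ *compositional* if $I(X,Z,Y)$ and $I(X,Z,W)$ imply $I(X,Z,YW)$. Regular Gaussian distributions are an example. An *independence oracle* decides a statement $I(u,Z,v)$ in one step.

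A DAG $G$ with node set $S\subseteq U$ is an *I-map on $S$* if all its d-separations are independencies of $P$. It is *minimal* if this fails after deleting any arc. We write $\pi_v$ for the parent set of $v$, $|G|$ for the number of arcs, and $S-s$ for $S\setminus\{s\}$. The *skeleton* of $G$ is the underlying undirected graph.

**Definition 2.1** *Distinct variables $u,v\in S$ are **neighbours in $S$**, written $u\sim_S v$, if $D(u,S\setminus\{u,v\},v)$. The set of neighbours of $u$ in $S$ is $N_S(u)$.*

The word "neighbour" always refers to the distribution, and the word "adjacent" to a graph.

Given an ordering $\theta$ of $S$, let $T_v$ consist of $v$ and its predecessors, and let $G_\theta$ be the DAG with
$$\pi_v=N_{T_v}(v).$$
It is standard [4, 14] that $G_\theta$ is a minimal I-map on $S$ and that the marginal on $S$ is $\prod_v P(v\mid\pi_v)$. Moreover, every I-map with topological ordering $\theta$ contains $G_\theta$. So a minimal I-map equals $G_\theta$ for each of its topological orderings.

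The first lemma says that summing out a variable affects only pairs of its neighbours.

**Lemma 2.1** *Let $u,v,z\in S$ be distinct. If $u$ or $v$ is not in $N_S(z)$, then $u\sim_S v$ if and only if $u\sim_{S-z}v$.*

**Proof:** Put $R=S\setminus\{u,v,z\}$ and assume, by symmetry, that $I(u,Rv,z)$. If $I(u,Rz,v)$, then intersection gives $I(u,R,vz)$. If $I(u,R,v)$, then contraction gives the same statement. That statement implies both $I(u,Rz,v)$ and $I(u,R,v)$. □

**Lemma 2.2** *Let $G$ be a minimal I-map on $S$, and let $u,v\in S$ be distinct.*

*(a) If an initial segment $T$ of a topological ordering contains $u$, $v$ and all their common children, then $u\sim_S v$ if and only if $u\sim_T v$.*

*(b) If $u$ and $v$ have no common child, then $u\sim_S v$ if and only if they are adjacent.*

**Proof:** Delete the nodes outside $T$, starting with the last. When $z$ is deleted, its neighbours in the current set are its parents. These do not include both $u$ and $v$, so Lemma 2.1 applies. For (b), let $T$ end at the later of $u$ and $v$. □

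The dependency in (b) is the case $Z=S\setminus\{u,v\}$ of Bouckaert's coupling criterion [4, Theorem 4.1].

## 3 Faithfulness on short cycles

A *cycle* of a DAG is a cycle of its skeleton, possibly with chords. It is *short* if it has three or four nodes. There are four types of short cycle.

| type | arcs |
|---|---|
| triangle | $a\to b\to c$ and $a\to c$ |
| diamond | $a\to b\to e$ and $a\to c\to e$ |
| bypass | $a\to b\to c\to e$ and $a\to e$ |
| bi-fan | $a\to c\leftarrow b$ and $a\to e\leftarrow b$ |

**Definition 3.1** *$P$ is **faithful on a cycle** if the following conditions hold, where $Z$ ranges over the subsets of $U\setminus\{u,v\}$.*

- *(F1) For every arc $u\to v$ of the cycle, $D(u,Z,v)$ for all $Z$.*
- *(F2) For any three consecutive nodes $u,m,v$ of the cycle: if $u\to m\leftarrow v$, then $D(u,Z,v)$ whenever $m\in Z$; otherwise $D(u,Z,v)$ whenever $m\notin Z$.*

These are the adjacency and orientation conditions of [15], imposed on a single cycle.

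Our algorithm removes one variable at a time. This scheme is taken from Mokhtarian et al. [12], who use it under faithfulness with tests like (i) and (ii) below. Changes in the neighbour relation are used to choose orderings in [18]. What is new is that we test only the pairs that *remain* neighbours, and that this suffices without faithfulness on the rest of the graph.

**Definition 3.2** *Fix a number $d$. A variable $s\in S$ is **detachable** from $S$ if $|N_S(s)|\le d$ and the following hold for all $a,b\in N_S(s)$ with $a\sim_{S-s}b$, and all $Z\subseteq S$ with $|Z|\le d$:*

- *(i) $D(a,Z,s)$ if $a,s\notin Z$;*
- *(ii) $D(a,Z,b)$ if $s\in Z$ and $a,b\notin Z$.*

**The detaching algorithm.** Start with $S=U$. While $S$ is not empty, choose any detachable $s$, give it the parent set $N_S(s)$, and remove it from $S$.

A run that finishes returns $G_\theta$ for the reverse of the order of removal. So its output is always a minimal I-map with at most $d$ parents per node. The difficulty is that a careless choice might block the algorithm later, or cost extra arcs. Two lemmas exclude this. A *sink* is a node without children.

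**Lemma 3.1** *Let $G$ be a minimal I-map on $S$, and let $s$ be a sink with at most $d$ parents. If $P$ is faithful on the short cycles through $s$, then $s$ is detachable.*

**Proof:** Order $s$ last. Then $N_S(s)=\pi_s$, and $G-s$ is a minimal I-map on $S-s$. If two parents $a,b$ of $s$ are neighbours in $S-s$, then by Lemma 2.2 they are adjacent or have a second common child. So $a\to s\leftarrow b$ is part of a short cycle. Now (F1) gives (i) and (F2) gives (ii). □

A detachable variable need not be a sink of $G$, or even of a Markov equivalent DAG. Nevertheless, removing it does no harm.

**Lemma 3.2** *Let $G$ be a minimal I-map on $S$ with at most $d$ parents per node, and let $s$ be detachable. Let $P$ be faithful on the short cycles through $s$ or through a child of $s$. Then some subgraph $G'$ of $G-s$ is a minimal I-map on $S-s$, and*
$$|G'|=|G|-|N_S(s)|.$$
*If $P$ is compositional, then $G'=G-s$, and $N_S(s)$ consists of the nodes adjacent to $s$.*

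The proof is given in the appendix. The main result follows.

**Theorem 3.1** *Let a positive distribution $P$ have a minimal I-map $G$ with at most $d$ parents per node, and let $P$ be faithful on the short cycles of $G$. Then every run of the detaching algorithm finishes, in time $n^{d+O(1)}$ with an independence oracle. Its output $G^*$ is a minimal I-map with at most $d$ parents per node and $|G^*|=|G|$. Furthermore:*

*(a) If $P$ is compositional, then $G^*$ has the skeleton of $G$.*

*(b) If all arcs of $G$ satisfy (F1), then $G^*$ has the skeleton of $G$, and no I-map of $P$ has fewer arcs.*

**Proof:** We show by induction that, at every stage, a subgraph $G_S$ of $G$ is a minimal I-map on $S$, and that $|G|-|G_S|$ arcs have been output. Short cycles of $G_S$ are short cycles of $G$. Hence a detachable variable exists by Lemma 3.1, and removing any detachable variable preserves the claim by Lemma 3.2. At the end $G_S$ is empty. Each stage takes $n^{d+O(1)}$ queries.

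Part (a) follows from the last sentence of Lemma 3.2. For (b), recall that two nonadjacent nodes of an I-map are independent given the parents of the later one. So every I-map contains the skeleton of $G$. □

The algorithm does not know $G$. It follows that all minimal I-maps on whose short cycles $P$ is faithful have the same number of arcs. For a regular Gaussian distribution they have the same skeleton.

Consider the coins and bell example of [4, 14]: three variables that are pairwise independent but jointly dependent. Deleting an arc whenever some set separates its ends leaves the empty graph, which is not an I-map. Here each variable has the other two as neighbours, and these cease to be neighbours when it is summed out. So for $d=2$ each variable is detachable, and a network with two arcs is returned. The example also shows that $G$ itself cannot be recovered in general, since any of the three variables could be the bell.

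Without short cycles, no bound on the number of parents is needed.

**Theorem 3.2** *Let a positive distribution have a minimal I-map $G$ without short cycles. With $O(n^4)$ oracle queries one can find a minimal I-map with $|G|$ arcs whose largest parent set is no larger than that of $G$.*

**Proof:** Consider the variables $s$ for which no two members of $N_S(s)$ are neighbours in $S-s$, and remove one with the fewest neighbours. Such a variable is detachable for $d=n$, so the induction above applies. By the proof of Lemma 3.1, every sink of $G_S$ is a candidate, which bounds the parent sets. Each stage takes $O(n^3)$ queries. □

If $G$ is read causally, the algorithm also yields causal conclusions. Fix a variable $v$, and remove detachable variables other than $v$ until there are none. Let $L$ be the set that remains.

**Theorem 3.3** *Under the hypotheses of Theorem 3.1, every $u\in L-v$ is an ancestor of $v$ in $G$. For every $u\notin L$ there is a minimal I-map with $|G|$ arcs, and at most $d$ parents per node, in which $u$ is not an ancestor of $v$.*

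**Proof:** By Lemma 3.1, the only sink of $G_L$ is $v$. So every other node of $L$ has a directed path to $v$ in $G_L\subseteq G$. For the second statement, continue the run to the end. In the resulting ordering, $u$ comes after $v$. □

A bounded number of unfaithful short cycles can be tolerated.

**Theorem 3.4** *Let $P$ and $G$ be as in Theorem 3.1, with $d\ge1$, except that faithfulness may fail on at most $k$ short cycles. Then an I-map with at most $|G|$ arcs, and at most $d$ parents per node, can be found from an independence oracle in time $n^{O((k+1)d)}$.*

**Proof:** Try every list of at most $4k(d+1)$ variables. For each list, remove a detachable variable outside the list whenever there is one, and otherwise remove the last remaining member of the list. Discard runs that stop early or create more than $d$ parents for a node. Return the remaining output with the fewest arcs.

One list consists of the nodes of the exceptional cycles and their parents, in topological order. For this list, Lemmas 3.1 and 3.2 apply to all unlisted variables. If none of these is detachable, the last remaining node of $G$ is listed, since it is a sink of $G_S$. This sink is then the node removed, so the induction of Theorem 3.1 goes through. □

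For fixed $\Delta$, the number of short cycles in a uniformly random $\Delta$-regular graph is bounded in probability [3]. So for every $\varepsilon>0$, one polynomial-time oracle algorithm succeeds on all but a fraction $\varepsilon$ of the $\Delta$-regular skeletons, for every acyclic orientation and every choice of positive tables.

## 4 Learning from samples

Samples cannot distinguish a hidden independency from a very weak dependency. For networks without short cycles, the algorithm can be adapted so that it never has to make this distinction.

**Theorem 4.1** *Fix $\alpha>0$ and $\Delta$. There are a constant $K$ and an algorithm with the following property. Let $P$ be given by a network whose DAG $G$ has no short cycles. Suppose that every node has at most $\Delta$ adjacent nodes and at most $d\le\Delta$ parents, every directed path has at most $h$ nodes, and every table entry is at least $\alpha$.*

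*The algorithm is given $d$, $h$, numbers $\varepsilon,\delta\in(0,\frac12)$, and*
$$m=\lceil K^h\,n^2\,\varepsilon^{-2}\log(n/\delta)\rceil$$
*independent samples. It runs in time polynomial in $m$. With probability at least $1-\delta$, it returns a network with at most $d$ parents per node whose distribution $\hat P$ satisfies $|\log\hat P-\log P|\le\varepsilon$ at every configuration.*

Real operations, including logarithms and exponentials, count as single steps. The proof is in the appendix. For $h=O(\log n)$, both time and sample size are polynomial. No lower bound is assumed on the strength of any arc or any other dependency.

## 5 Necessity of the assumptions

Some distributions on four variables have two variables $s$ and $z$ such that either can come last in an optimal ordering, but they cannot be the last two. This forces a choice on the learner, and such choices can encode satisfiability. Each type of short cycle supports such a distribution. If zero probabilities are allowed, so does a tree.

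**Theorem 5.1** *Fix $g\ge4$ and one of the four types of short cycle. Consider the positive distributions, with at most eight values per variable, that have a minimal I-map $G$ with at most six parents per node in which every cycle of length at most $g$ is of the chosen type. Unless P = NP, no polynomial-time algorithm with an independence oracle always finds an I-map with at most $|G|$ arcs.*

*The same holds if zero probabilities are allowed and $G$ has no cycle of length at most $g$.*

The proof is in the appendix. Together with Theorem 3.1, it gives a complete classification. Here a *cycle type* is an isomorphism class of acyclically oriented cycles, of any length.

**Theorem 5.2** *Assume P ≠ NP. Fix $d\ge6$ and a finite set $\mathcal C$ of cycle types. Consider the positive distributions that have a minimal I-map $G$ with at most $d$ parents per node and are faithful on the cycles of $G$ with type in $\mathcal C$. An I-map with at most $|G|$ arcs can always be found in polynomial time from an independence oracle if and only if $\mathcal C$ contains the triangle, the diamond, the bypass and the bi-fan.*

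**Proof:** Sufficiency is Theorem 3.1. If one of the four types is missing, apply Theorem 5.1 to it, with $g$ at least the largest length in $\mathcal C$. The DAGs considered there have no cycle with type in $\mathcal C$. □

In particular, the triangle condition of [20] does not by itself make learning tractable.

## 6 Conclusions

For positive distributions, a sparse network can be found efficiently as soon as faithfulness holds on its triangles, diamonds, bypasses and bi-fans. Unless P = NP, each of these four conditions is needed, and so is positivity. The same assumption permits sound conclusions about ancestors. For compositional distributions it determines the skeleton.

Two limits should be noted. The output has as many arcs as the given network, but we prove that it is smallest among all I-maps only in case (b) of Theorem 3.1. The result for samples excludes short cycles and is exponential in the depth. Whether the dependence on the depth can be made polynomial is left open.

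## Appendix

### Proof of Lemma 3.2

Fix a topological ordering of $G$. Let $G'$, with parent sets $\pi'_v$, be the minimal I-map on $S-s$ for the same ordering. Call an arc of $G'$ *new* if it is not in $G$. Adjacency, parents and children refer to $G$ unless $G'$ is named.

Put $N=N_S(s)$. Let $A$ be the set of nodes adjacent to $s$, let $C\subseteq A$ be the set of children of $s$, and let $W=N\setminus A$. We begin with five observations.

**(1)** *$A\subseteq N$.*

If $a\in A$ has a common child with $s$, then the arc between $a$ and $s$ is on a triangle, and (F1) applies. Otherwise Lemma 2.2(b) applies.

**(2)** *Let $c\in C$ and $a\in A-c$. If $a\sim_{S-s}c$, or if some node other than $s$ is adjacent to both, then $a$ and $c$ are adjacent.*

In the second case, $a,s,c$ are consecutive on a cycle of length four, and $s$ is not head-to-head. So (F2) gives $a\sim_{S-s}c$ in this case too. Suppose that $a$ and $c$ are not adjacent. The later of them is a child of $s$. Its parent set contains $s$, has size at most $d$, and makes $a$ and $c$ independent. This contradicts (ii).

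**(3)** *A node $w\in W$ is not a neighbour in $S-s$ of any member of $N$. It has exactly one common child $c_w$ with $s$, and the arc $w\to c_w$ is on no short cycle.*

The nodes $w$ and $s$ are independent given the parents of the later one, so the first claim follows from (i). A common child $c$ exists by Lemma 2.2(b). Since $c\in N$, the nodes $w$ and $c$ are not neighbours in $S-s$. By (F1), $w\to c$ is on no short cycle. A second common child would create one.

**(4)** *If $v\notin A$ and $v\sim_T s$ for an initial segment $T$, then $v\in W$.*

By Lemma 2.2(b), applied on $T$, the nodes $v$ and $s$ have a common child in $T$. If it is their only common child, then $v\sim_S s$ by Lemma 2.2(a). Otherwise they are the sources of a bi-fan, and (F2) gives $v\sim_S s$.

**(5)** *If $v\to c$ is in exactly one of $G-s$ and $G'$, then $c\in C$ and $v\in N$.*

The arc is in $G$ when $v\sim_{T_c}c$, and in $G'$ when $v\sim_{T_c-s}c$. By Lemma 2.1, these conditions can differ only if $s\in T_c$ and both $c$ and $v$ are neighbours of $s$ in $T_c$. So $c\in C$, and $v\in N$ by (1) and (4).

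**No new arc starts in $A$.** Otherwise choose a new arc $a\to c$, with $a\in A$ and $c$ as late as possible. By (5), $c\in C$. The nodes $a$ and $c$ are not adjacent in $G$, so by (2) they are not neighbours in $S-s$. By Lemma 2.2(b), applied to $G'$, they have a common child $z$ in $G'$. The arcs $a\to z$ and $c\to z$ start in $A$ and end after $c$, so they belong to $G$. Then (2) makes $a$ and $c$ adjacent, a contradiction.

**No new arc starts in $W$.** Let $w\in W$. Let $B$ consist of the members of $C$ that are neither $c_w$ nor children of $c_w$.

There is no arc of $G$ from $C\setminus B$ to $B$. Indeed, such an arc would give $c_w\to c\to b$ with $b\in B$, and then (2) would give $c_w\to b$. By the previous step there is no such arc in $G'$ either.

By (5), the tables of the nodes outside $C\cup\{s\}$ are the same in $G$ and $G'$, and they do not involve $s$. Cancelling these positive factors from the marginal on $S-s$ gives
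$$\sum_s P(s\mid\pi_s)\prod_{c\in C}P(c\mid\pi_c)=\prod_{c\in C}P(c\mid\pi'_c).$$
Sum both sides over the variables of $C\setminus B$, from last to first, keeping all other variables fixed. (This is the kind of summation behind the constraint of Verma and Pearl [19].) When its turn comes, each variable occurs only in its own table. Hence
$$\sum_s P(s\mid\pi_s)\prod_{b\in B}P(b\mid\pi_b)=\prod_{b\in B}P(b\mid\pi'_b).$$
The left side does not involve $w$, because $w\notin A$ and $c_w$ is the only common child of $w$ and $s$. Each factor on the right is a ratio of two sums of the whole product, taken over final segments of $B$. So no factor depends on $w$. By minimality, $w\notin\pi'_b$ for all $b\in B$.

Thus every new arc from $w$ ends in a child of $c_w$. Suppose there is one, and choose $w\to c$ with $c$ as late as possible. By (3), $w$ and $c$ are not neighbours in $S-s$, so they have a common child $z$ in $G'$. The arc $w\to z$ is in $G$ by the choice of $c$. The arc $c\to z$ is in $G$ because $c\in A$. So $w\to c_w\to c\to z$ and $w\to z$ form a bypass in $G$, contradicting (3).

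By (5), we have now shown that $G'\subseteq G-s$.

**The arcs of $G-s$ missing from $G'$ are exactly the arcs $w\to c_w$ with $w\in W$.** If $v\to c$ is missing, then $c\in C$ and $v\in N$ by (5). Also $I(v,T_c\setminus\{s,v,c\},c)$, so by (F1) the arc is on no triangle. Hence $v\notin A$, which means $v\in W$ and $c=c_v$.

Conversely, let $w\in W$. By (3), $w$ and $c_w$ have no common child in $G$, and hence none in $G'$. They are not neighbours in $S-s$, so by Lemma 2.2(b) they are not adjacent in $G'$.

Therefore $|G'|=|G|-|A|-|W|=|G|-|N|$.

**The compositional case.** Suppose $w\in W$. Put $c=c_w$ and $R=T_c\setminus\{s,w,c\}$. We have just seen that $I(w,R,c)$. In $T_c-c$, the nodes $w$ and $s$ are not adjacent and have no common child, so $I(w,R,s)$ by Lemma 2.2(b). Composition and weak union give $I(w,Rs,c)$, which contradicts $w\in\pi_c$. So $W$ is empty. □

### Proof of Theorem 4.1

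All constants depend only on $\alpha$ and $\Delta$. Each variable has at most $1/\alpha$ values.

**Terms.** Fix a reference value for each variable. Every real function $f$ of the variables has a unique expansion $f=\sum_A f_A$ into *terms*, where $f_A$ depends only on $A$ and vanishes if a member of $A$ has its reference value. Each value of $f_A$ is a signed sum of $2^{|A|}$ values of $f$. Write $|f_A|$ for the largest absolute value of $f_A$, and put
$$\|f\|=\max_{A\ne\emptyset}|f_A|,\qquad f^X=\log\sum_X\exp f .$$

A *family* is a node together with its parents. Say that $f$ *fits* a DAG if the variables of each nonzero nonconstant term lie in one family. Two variables are *linked* by $f$ if they occur together in a nonzero term. We use two facts.

(α) *If $a$ and $c$ are two parents of $s$, then only the family of $s$ contains both. If $c$ is a child of $s$ and $a$ is another node adjacent to $s$, then no family contains both.* Otherwise $G$ would have a short cycle.

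(β) *If $f$ and $f'$ fit $G$, and neither links two members of $X$, then $\|f^X-f'^X\|=O(\|f-f'\|)$.* Indeed, each $s\in X$ is summed out separately. This involves boundedly many terms and variables, and each variable is involved for boundedly many $s$. The operation $\log\sum\exp$ does not increase uniform distances.

**Estimation.** For $0<\eta\le1$, we first obtain a function $f$ that fits $G$ and has $\|f-\log P\|\le\eta$. This step follows the approach of [1].

Each set $N_U(v)$ has at most $\Delta^2$ members. A configuration of $j$ variables has probability at least $\alpha^j$. By Hoeffding's inequality, $O(\eta'^{-2}\log(n/\delta))$ samples therefore estimate every $\log P(v\mid B)$ with $|B|\le2\Delta^2$ to within $\eta'$, with probability at least $1-\delta$.

For each $v$, choose a set $B$ with $|B|\le\Delta^2$ that minimizes the largest difference between the estimates for $B$ and for $B\cup B'$, over all $|B'|\le\Delta^2$. The choice $N_U(v)$ achieves at most $2\eta'$. Taking $B'=N_U(v)$ shows that the chosen estimate is within $3\eta'$ of $\log P(v\mid U-v)$. This function has the same terms containing $v$ as $\log P$.

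With $\eta'$ a suitable constant multiple of $\eta$, we thus know every nonconstant term with at most $d+1$ variables to within $\eta/2$. Set the estimates of size at most $\eta/2$ to zero, as well as all terms with more variables. The result is $f$.

**Rounds.** Let $G[S]$ be the subgraph induced on $S$. We maintain a set $S$, a function $f$ of $S$ and a number $e$, starting from $S=U$ and $e=\eta$, with the following invariant:

> $f$ fits $G[S]$, and $\|f-\log R\|\le e$ for the distribution $R$ of some network on $G[S]$ with table entries at least $\alpha$.

Colour the variables with boundedly many colours, so that two variables of the same colour are neither linked nor linked to a common variable. Links will only disappear, so the colouring stays valid. We run through the colours $h$ times. For constants $K_2\ge K_1\ge1$, the round for a colour is as follows.

1. Let $X$ consist of the $s\in S$ of this colour that are linked to at most $d$ variables and have $|(f^s)_A|\le K_1e$ for every set $A$ of two or more variables linked to $s$.
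2. For each $s\in X$, output the table $\exp(f-f^s)$. Its parents are the variables linked to $s$.
3. Replace $S$ by $S\setminus X$ and $f$ by $f^X$. Delete the nonconstant terms of size at most $K_2e$. Replace $e$ by $2K_2e$.

Any new link comes from a term tested in step 1, and that term is deleted in step 3.

*Sinks are removed.* Let $s$ be a sink of $G[S]$. It is linked only to its parents. By (α), $(\log R)^s$ has no nonzero term containing two of them. By (β), $s$ passes the test of step 1 if $K_1$ is large enough. So each pass through the colours removes all nodes that were sinks at its start, and $S$ is empty after $h$ passes.

*The invariant is preserved.* Write $r_v$ for the tables of $R$. Consider an arc $a\to v$ whose ends are not linked by $f$. Only the family of $v$ contains both ends, so all terms of $\log r_v$ containing both have size at most $e$. Setting $a$ to its reference value thus changes $\log r_v$ by $O(e)$ plus a function not involving $v$. That function is also $O(e)$, since both tables sum to one over $v$.

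Make this substitution for all such arcs. We may then assume that $R$ is a network on a subgraph $H$ of $G[S]$ all of whose arcs are links, and that $\|f-\log R\|=O(e)$. In $H$, two members of $X$ are not adjacent and have no common child.

Let $s\in X$ have parents $\pi$ and children $C$ in $H$. Summing out $s$ replaces the tables of $s$ and its children by
$$Q_s=\sum_s r_s\prod_{c\in C}r_c .$$
For fixed values of the other variables, $Q_s$ is a distribution of $C$.

Let $A\subseteq S-s$ contain some $c\in C$ and a second member of $C\cup\pi$. By (α), $A$ is in no family. So $f_A=0$, and $(\log Q_s)_A$ equals the $A$-term of $(\log R)^s$. The $A$-term of $f^s$ is either tested in step 1 or equal to $f_A$. By (β), therefore, $|(\log Q_s)_A|=O(e)$.

It follows that, under $Q_s$, the conditional distribution of $c$ given $C-c$ changes by at most a factor $\exp O(e)$ when the values of $C-c$ and $\pi$ change. Average over $C-c$, with $\pi$ at its reference value $\pi^0$. As there are no triangles, the average is
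$$q_c=\sum_s r_s(s\mid\pi^0)\,r_c .$$
This is a table for $c$ given its parents other than $s$, and its entries are at least $\alpha$. Every conditional distribution of $c$ under $Q_s$, given some of the other children, is within a factor $\exp O(e)$ of $q_c$. The chain rule gives
$$\log Q_s=\sum_{c\in C}\log q_c+O(e).$$

Use the tables $q_c$ for the children of all $s\in X$, and keep the other tables. This defines a network on $G[S\setminus X]$, with distribution $R'$. By (β), $\|f^X-\log R'\|\le K_2e$ if $K_2$ is large enough. Step 3 then deletes every nonconstant term that is zero in $\log R'$, and leaves an error of at most $2K_2e$. So the invariant holds again.

**The total error.** There are $O(h)$ rounds, and each multiplies $e$ by $2K_2$. The tables output in a round have product $\exp(f-f^X)$, and each round deletes $O(n)$ terms. The logarithms telescope. So $\log\hat P-\log P$ differs from a constant by at most $nK_3^h\eta$, for some constant $K_3$. Since $P$ and $\hat P$ both sum to one, that additive constant obeys the same bound. Take $\eta=\varepsilon/(2nK_3^h)$. □

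### Proof of Theorem 5.1

We reduce from monotone 3-satisfiability, in which each clause has only positive or only negative literals [7]. As in [6], local distributions encode preferences between orderings.

The distribution $P$ is a product, in the sense of [9], of independent *pieces*. A piece is a distribution of three or four bits with values $\pm1$, placed on distinct nodes. The value of a node is the tuple of its bits. Two pieces share at most one node.

An independency holds in $P$ exactly when its restriction holds in every piece. So oracle queries can be answered in polynomial time. It also follows that every I-map of $P$ induces an I-map of each piece on the nodes of that piece. Call an I-map of a piece *optimal* if it has the fewest arcs. Probabilities below are given up to normalization.

**Order pieces.** Take $1+v(u+t)/4$, where $t$ is a new node. The pairs $u,v$ and $t,v$ are dependent given any set. The nodes $u,t$ are independent marginally, but not given $v$. So the only optimal I-map is $u\to v\leftarrow t$. We call this piece the *constraint* $u<v$.

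**Chain pieces.** Take $(1+em/2)(1+mf/2)$. The optimal I-maps are the three orientations of the path $e,m,f$ in which $m$ is not head-to-head. In each of them, $m$ precedes $e$ or $f$.

**Switch pieces.** These have nodes $s,z,a,c$ and depend on the case of the theorem.

| case | distribution | I-map with sink $z$ |
|---|---|---|
| triangle | $(1+\frac{ac}2)(1+\frac{acs}2)(1+\frac{acz}2)$ | $s\to a\leftarrow c$, $\;a\to z\leftarrow c$ |
| diamond | $(1+\frac{as}2)(1+\frac{cs}2)(1+\frac{az}2)(1+\frac{cz}2)(1-\frac{ac}4)$ | $a\leftarrow s\to c$, $\;a\to z\leftarrow c$ |
| bypass | as for the diamond | $a\to s\to c$, $\;a\to z\leftarrow c$ |
| bi-fan | $(1+\frac{sc}2)(1+\frac{ac}2)(1+\frac{az}2)(1-\frac{sz}2)$ | $s\to c\leftarrow a$, $\;s\to z\leftarrow a$ |
| zeros | $(1+sz)(1+\frac{as}2)(1+\frac{cs}2)$ | $s\to a$, $\;s\to c$, $\;s\to z$ |

Each distribution is unchanged when $s,a$ are exchanged with $z,c$, respectively. This gives an isomorphic I-map with sink $s$.

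*Claim: these I-maps are optimal, and no optimal I-map has a topological ordering in which $s$ and $z$ are the last two nodes.*

In the positive cases, count the arcs of $G_\theta$ from the last node backwards. Two bits are neighbours exactly when they share a monomial in the logarithm of the distribution. The node $z$ has two neighbours, namely its parents in the table. Summing it out leaves
$$(1+\tfrac{ac}2)(1+\tfrac{acs}2),\qquad(1+\tfrac{as}2)(1+\tfrac{cs}2),\qquad(1+\tfrac{sc}2)(1+\tfrac{ac}2)(1-\tfrac{as}4)$$
for the triangle, the diamond or bypass, and the bi-fan. These satisfy $I(s,\emptyset,c)$, $I(a,s,c)$ and $I(s,\emptyset,a)$, respectively. This confirms the I-maps in the table, each with four arcs.

In all three marginals, $s$ has two neighbours, and $D(a,\emptyset,c)$ holds. So an ordering that ends with $z$ needs at least $2+2$ arcs. One that ends with $s,z$ needs $2+2+1$.

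Now let $c$ come last. For the bi-fan, $c$ has two neighbours, and the remaining three nodes are pairwise neighbours, which needs at least two more arcs. In the other positive cases, $c$ has three neighbours, and a marginally dependent pair remains: $s,z$ for the triangle, and $s,a$ otherwise. So at least four arcs are needed again. Orderings that end with $s$ or $a$ are symmetric to those treated.

In the case with zeros, all pairs are marginally dependent, so at least three arcs are needed. If $s$ and $z$ come last, then $a$ and $c$ must be adjacent, the earlier of $s,z$ needs both as parents, and the later needs a parent. This makes four arcs, and the claim is proved.

**The construction.** Take a node $o$, and a node $x_i$ for each Boolean variable.

For a clause $x_i\vee x_j\vee x_k$, take new chain pieces $(e,m,f)$ and $(e',m',f')$, with the constraints
$$e<x_i,\quad f<x_j,\quad e'<m,\quad f'<x_k,\quad o<m'.$$

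For a clause $\neg x_i\vee\neg x_j\vee\neg x_k$, take new switch pieces $(s,z,a,c)$ and $(s',z',a',c')$, with the constraints
$$x_i<s,\quad x_j<z,\quad a<s',\quad c<s',\quad x_k<z',\quad a'<o,\quad c'<o.$$

To bound the degrees, extend each $v\in\{o,x_1,x_2,\dots\}$ to a path of constraints
$$v_1<\dots<v_p<v<v'_1<\dots<v'_q .$$
Attach each original constraint $u<v$ to its own node $v_l$ instead of $v$, and each original constraint $v<u$ to its own $v'_l$. Finally, replace every constraint by a path of $g$ constraints through new nodes.

Each node is now in at most three pieces, so it has at most eight values. Let $r$ be the sum, over all pieces, of the number of arcs in an optimal I-map. Every I-map of $P$ has at least $r$ arcs.

**An I-map with $r$ arcs gives a satisfying assignment.** Such an I-map is optimal on every piece. Take a topological ordering, and call $x_i$ true if it follows $o$.

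In a positive clause, $o<m'<\max(e',f')$. So either $o<x_k$, or $o<m<\max(e,f)<\max(x_i,x_j)$.

In a negative clause, the claim gives $\min(s',z')<\max(a',c')<o$. So either $x_k<o$, or
$$\min(x_i,x_j)<\min(s,z)<\max(a,c)<s'<o.$$
Hence all clauses are satisfied.

**A satisfying assignment gives an I-map $G$ of the required kind with $r$ arcs.** Order the false variables first, then $o$, then the true variables. Insert the pieces of each clause, starting with the unprimed one.

For a switch, let $y$ and $y'$ be the last nodes that $s$ and $z$, respectively, must follow. If $y$ is not later than $y'$, insert $s,a,c$ directly after $y$, in an order that suits the I-map with sink $z$, and put $z$ at the very end. Otherwise use the symmetric I-map. Then $a$ and $c$ precede $o$ whenever $y$ or $y'$ does. Applying this twice in a satisfied negative clause places $a'$ and $c'$ before $o$.

For a chain, let $y$ and $y'$ be the nodes that $e$ and $f$, respectively, must precede. If $y$ is not earlier than $y'$, insert $m,e$ directly before $y$, and put $f$ at the very beginning. Otherwise exchange the roles of $e$ and $f$. Applying this twice in a satisfied positive clause places $m'$ after $o$.

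Insert the nodes $v_l$ and $v'_l$ next to $v$, the subdivision nodes between the ends of their constraints, and the nodes $t$ at the beginning. Every piece now has an optimal I-map that agrees with the ordering. Their union $G$ is an I-map of $P$ with $r$ arcs, and so it is minimal.

Each piece contributes at most two parents to a node, so $G$ has at most six parents per node. A cycle that is not inside a switch runs through an entire subdivided constraint, and therefore has length greater than $g$. The only cycle inside a switch is of the chosen type, and in the case with zeros there is none.

Suppose now that a polynomial-time algorithm as in the theorem exists. Run it on $P$ for its allotted time, read an assignment from its output, and check that assignment. The check succeeds exactly when the formula is satisfiable, so P = NP. □

## References

[1] P. Abbeel, D. Koller, and A.Y. Ng. Learning factor graphs in polynomial time and sample complexity. *Journal of Machine Learning Research*, 7:1743–1788, 2006.

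[2] A. Bhattacharyya, D. Choo, S. Gayen, and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927, 2024.

[3] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1:311–316, 1980.

[4] R.R. Bouckaert. Conditional dependence in probabilistic networks. Technical Report RUU-CS-92-34, Utrecht University, 1992.

[5] R.R. Bouckaert. Properties of Bayesian belief network learning algorithms. In *Proceedings UAI*, 1994.

[6] D.M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330, 2004.

[7] M.R. Garey and D.S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] D. Geiger, A. Paz, and J. Pearl. Learning causal trees from dependence information. In *Proceedings AAAI*, 1990.

[9] D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, 21:2001–2021, 1993.

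[10] C. Hourican and R. Quax. Operationalising weaker faithfulness: recovery, ambiguity and computational limits. arXiv:2610.31724, 2026.

[11] A. Marx, A. Gretton, and J.M. Mooij. A weaker faithfulness assumption based on triple interactions. In *Proceedings UAI*, 2021.

[12] E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In *Proceedings of the KDD Workshop on Causal Discovery*, 2021.

[13] I. Ng, Y. Zheng, J. Zhang, and K. Zhang. Reliable causal discovery with improved exact search and weaker assumptions. In *Proceedings NeurIPS*, 2021.

[14] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[15] J. Ramsey, P. Spirtes, and J. Zhang. Adjacency-faithfulness and conservative causal inference. In *Proceedings UAI*, 2006.

[16] G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7:e183, 2018.

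[17] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

[18] C. Squires, J. Amaniampong, and C. Uhler. Efficient permutation discovery in causal DAGs. arXiv:2011.03610, 2020.

[19] T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings UAI*, 1990.

[20] J. Zhang and P. Spirtes. Detection of unfaithfulness and robust causal inference. *Minds and Machines*, 18:239–271, 2008.
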